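# Optimal Control in Coefficients for Nonlinear Monotone Problems: Generic Non-Existence of Adjoint States and the Threshold $p=4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a tracking problem for the orthotropic $p$-Laplace equation, with $p>2$, in dimension $N\ge2$ and with solenoidal controls in the coefficients. Kogut, Kupenko and Leugering obtained an optimality system for it under two hypotheses: non-degeneracy of the states and the so-called $\mathcal H$-property. We prove that, for Baire-generic data $(f,y_d)\in W^{-1,q}(\Omega)\times W^{1,p}_0(\Omega)$, the first hypothesis holds and the second fails. In fact, no admissible control then has an adjoint state of finite weighted energy. If an optimal control does have such an adjoint state, the optimality system is valid for $p\le4$. For every $p>4$ we construct a problem, with a segment of admissible controls, whose only optimal control has a unique adjoint state, of class $C^3$, and violates the variational inequality.

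**Keywords.** Control in coefficients, orthotropic $p$-Laplacian, adjoint equation, Baire category, counterexample

**Mathematics Subject Classification (2020).** 35J70, 35J92, 49K20, 49K40.

## 1. Introduction

The purpose of this article is to find the limits of the multiplier rule for a degenerate elliptic equation controlled through its coefficients. Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a nonempty bounded open set, and let $p>2$, $q=p/(p-1)$. Given $f\in W^{-1,q}(\Omega)$ and $y_d\in W_0^{1,p}(\Omega)$, the problem reads:

$$\text{Minimize}\quad I(\mathcal U,y)=\int_\Omega|y-y_d|^p\,dx \tag{1}$$

over $\mathcal U\in U_{ad}$ and $y\in W_0^{1,p}(\Omega)$ such that

$$-\operatorname{div}\big(\mathcal U[(\nabla y)^{p-2}]\nabla y\big)+|y|^{p-2}y=f\quad\text{in }\Omega. \tag{2}$$

Here $[(\nabla y)^{p-2}]=\operatorname{diag}\{|\partial_1y|^{p-2},\dots,|\partial_Ny|^{p-2}\}$, and $U_{ad}$ is a set of matrices of solenoidal type. At an optimal pair $(\mathcal U_0,y_0)$, the Lagrange formalism leads to the adjoint equation

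$$(p-1)\Big(-\operatorname{div}\big([(\nabla y_0)^{p-2}]\mathcal U_0\nabla\psi\big)+|y_0|^{p-2}\psi\Big)=-p|y_0-y_d|^{p-2}(y_0-y_d) \tag{3}$$

and to the variational inequality

$$\int_\Omega\big((\mathcal U-\mathcal U_0)[(\nabla y_0)^{p-2}]\nabla y_0,\nabla\psi\big)_{\mathbb R^N}\,dx\ge0\quad\forall\,\mathcal U\in U_{ad}. \tag{4}$$

For linear equations, conditions of this kind are classical; see Casas [2]. Casas and Fernández [3] treated distributed control of quasilinear equations by linearizing in weighted spaces and perturbing the operator. Hannukainen, Hyvönen and Mustonen [7] proved differentiability with respect to a Hölder coefficient for a regularized $p$-Laplacian, and also in the absence of critical points. Recently Qiu, Xu, Zhao and Zhou [11] identified, for smooth coefficients, the second variation of the energy with respect to boundary data when critical points are present.

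Problem (1), (2) was studied by Kogut, Kupenko and Leugering [8]. They derive the optimality system with $\psi\in W_0^{1,p}(\Omega)$ from a non-degeneracy hypothesis (H1) and from the $\mathcal H$-property, a bound on quasi-adjoint states which they leave unproved for $p>2$. They suggest weighted spaces as a remedy, and the sequel [9] uses convergence in variable spaces in place of the $\mathcal H$-property. This leaves two questions. How often does an adjoint state exist? When it exists, must (4) hold? We know of no earlier generic non-existence result for (3), and of no earlier example in which (3) is uniquely solvable while (4) is false.

Sections 2–4 contain the setting and the tools. In Section 5 we answer the first question. For every $\Omega$, every $p>2$ and every nonempty $U_{ad}$ of the class considered in [8], a residual set of data $(f,y_d)$ satisfies (H1), and yet (3) has no solution of finite weighted energy at any admissible control (Theorem 5.2). Thus the hypotheses of [8, Theorem 5.6] hold only for a meagre set of data, and the weighted energy space does not change this. The proof uses a small oscillating perturbation of $f$ that shields a piece of $\Omega$ for all controls at once.

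In Section 6 we answer the second question. For $2<p\le4$, solvability of (3) with finite energy implies (4) with no further hypothesis (Theorem 6.1). For every $p>4$ this implication fails for suitable data and a suitable $U_{ad}$, even though (H1) holds, $y_0$ and $y_d$ are Lipschitz, and $\psi\in C^3$ (Theorem 6.2). In the example the cost has a cusp which the adjoint state does not detect.

## 2. Notation and preliminaries

We write $|S|$ for Lebesgue measure, $\chi_S$ for the characteristic function of $S$, and $\mathbf e_j$ for the coordinate vectors. Elements of $W_0^{1,p}(\Omega)$ are extended by zero. We put $\partial_0y=y$ and

$$\|y\|^p=\sum_{i=0}^N\int_\Omega|\partial_iy|^p\,dx .$$

The dual norm on $W^{-1,q}(\Omega)$ is $\|\cdot\|_*$, and $\|\cdot\|_r$ is the $L^r$-norm. Positive constants $c,C$ may change from line to line. A set is *residual* if it contains a countable intersection of dense open sets.

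Let $\Phi(s)=|s|^{p-2}s$ and $\mu(s,d)=(p-1)\int_0^1|s+\theta d|^{p-2}d\theta$. Taylor's formula and homogeneity give, with constants depending only on $p$,

$$\Phi(s+d)-\Phi(s)=\mu(s,d)\,d,\qquad \mu(s,d)\asymp(|s|+|d|)^{p-2}, \tag{5}$$

$$|s+d|^p-|s|^p-p\Phi(s)d\asymp(|s|+|d|)^{p-2}d^2. \tag{6}$$

**The coefficients.** Let $0<\alpha\le\beta$. The class $M_p^{\alpha,\beta}(\Omega)$ of [8] consists of the measurable symmetric matrices $\mathcal U=[a_{ij}]$ such that, almost everywhere, $|a_{ij}|\le\beta$, the map $\zeta\mapsto\mathcal U[\zeta^{p-2}]\zeta$ is monotone, and $(\mathcal U[\zeta^{p-2}]\zeta,\zeta)\ge\alpha\sum_i|\zeta_i|^p$.

**Lemma 2.1.** *For $p>2$, the class $M_p^{\alpha,\beta}(\Omega)$ consists exactly of the matrices $\operatorname{diag}\{a_1,\dots,a_N\}$ with $\alpha\le a_i\le\beta$.*

*Proof.* Apply monotonicity to $\mathbf e_j+s\zeta$ and $\mathbf e_j$, divide by $s^2$, and let $s\to0$. This gives $\zeta_j\sum_ia_{ij}\zeta_i\ge0$ for all $\zeta$. Hence $a_{ij}=0$ for $i\ne j$. The bounds on the diagonal and the converse are immediate. □

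With $a_0=1$, equation (2) therefore takes the form $A(\mathcal U,y)=f$, where

$$\langle A(\mathcal U,y),v\rangle=\sum_{i=0}^N\int_\Omega a_i\Phi(\partial_iy)\,\partial_iv\,dx .$$

It has a unique solution $y(\mathcal U,f)$, and $\|y(\mathcal U,f)\|^{p-1}\le C\|f\|_*$. By (5), $\langle A(\mathcal U,y)-A(\mathcal U,y'),y-y'\rangle\ge c\|y-y'\|^p$. Consequently,

$$\|y(\mathcal U,f)-y(\mathcal U',f')\|^{p-1}\le C\big(\|f-f'\|_*+\|\mathcal U-\mathcal U'\|_\infty\|f\|_*\big). \tag{7}$$

## 3. Setting of the optimal control problem

Let $0\le\xi_1\le\xi_2$ be bounded measurable functions, and let $Q_1,\dots,Q_N\subset W^{-1,q}(\Omega)$ be compact and convex. In view of Lemma 2.1, the admissible set of [8] is

$$U_{ad}=\big\{\mathcal U\in M_p^{\alpha,\beta}(\Omega):\ \xi_1\le a_{ij}\le\xi_2,\ \ \partial_ia_i\in Q_i\ \text{ for all }i,j\big\}. \tag{8}$$

We assume that it is nonempty. It is convex, and it is compact and metrizable in the weak-$*$ topology, which we use on it throughout. It need not be compact in $L^1$. We write $J(\mathcal U)=I(\mathcal U,y(\mathcal U,f))$.

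The next lemma is the compensated compactness argument of [5, 10], stated with strong convergence.

**Lemma 3.1.** *The map $(\mathcal U,f)\mapsto y(\mathcal U,f)$ is continuous from $U_{ad}\times W^{-1,q}(\Omega)$ to $W_0^{1,p}(\Omega)$ with its norm topology.*

*Proof.* By (7) we may fix $f$. Let $\mathcal U_k\to\mathcal U$, $y=y(\mathcal U,f)$ and $w_k=y(\mathcal U_k,f)-y$. Consider any subsequence with $w_k\rightharpoonup w$. Then $w_k\to w$ in $L^p$, and $\partial_ia_i^k\to\partial_ia_i$ in $W^{-1,q}$ because $Q_i$ is compact. The identity

$$\int_\Omega a_i^k\varphi\,\partial_iw_k\,dx=-\langle\partial_ia_i^k,\varphi w_k\rangle-\int_\Omega a_i^kw_k\,\partial_i\varphi\,dx,\qquad\varphi\in C_0^\infty(\Omega),$$

shows that $a_i^k\partial_iw_k\rightharpoonup a_i\partial_iw$ in $L^p$. Hence

$$c\|w_k\|^p\le\langle f-A(\mathcal U_k,y),w_k\rangle\to\langle f-A(\mathcal U,y),w\rangle=0.\qquad\square$$

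Let $\mathcal U\in M_p^{\alpha,\beta}(\Omega)$ have the state $y$, and let $V=\operatorname{diag}\{v_1,\dots,v_N\}$ be bounded. Put

$$\mathcal B(\psi,\varphi)=(p-1)\sum_{i=0}^N\int_\Omega a_i|\partial_iy|^{p-2}\partial_i\psi\,\partial_i\varphi\,dx,\qquad \ell_V(\varphi)=\sum_{i=1}^N\int_\Omega v_i\Phi(\partial_iy)\,\partial_i\varphi\,dx .$$

The form $\mathcal B$ is continuous on $W_0^{1,p}(\Omega)$. Let $H_{\mathcal U}$ be the Hilbert space obtained by factoring out its null space and completing. By the Cauchy–Schwarz inequality, $\ell_V$ is continuous on $H_{\mathcal U}$. The weak form of (3) is

$$\mathcal B(\psi,\varphi)=-p\int_\Omega\Phi(y-y_d)\varphi\,dx\quad\forall\,\varphi\in C_0^\infty(\Omega). \tag{9}$$

**Definition 3.2.** The control $\mathcal U$ *has an adjoint state of finite energy* if, for some $M$,

$$\Big|\int_\Omega\Phi(y-y_d)\varphi\,dx\Big|^2\le M\sum_{i=0}^N\int_\Omega|\partial_iy|^{p-2}|\partial_i\varphi|^2\,dx\quad\forall\,\varphi\in C_0^\infty(\Omega). \tag{10}$$

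By the Riesz theorem, (10) is equivalent to the unique solvability of (9) in $H_{\mathcal U}$. It holds whenever (9) has a solution $\psi\in W^{1,1}_{loc}(\Omega)$ with $\mathcal B(\psi,\psi)<\infty$, whatever its boundary values. In particular, it holds if there is a solution in $W_0^{1,p}(\Omega)$.

We use the first hypothesis of [8] in the following form, which implies the original one [8, Proposition 4.7].

(H1) For every $\mathcal U\in U_{ad}$, the state satisfies $y\,(y-y_d)\prod_{i=1}^N\partial_iy\ne0$ almost everywhere in $\Omega$.

The $\mathcal H$-property at $\mathcal U_0$ [8, Definition 5.3] requires the quasi-adjoint states of the controls $\mathcal U_0+\theta(\mathcal U-\mathcal U_0)$, $0\le\theta\le1$, to exist and be bounded in $W_0^{1,p}(\Omega)$. For $\theta=0$ the quasi-adjoint equation is the adjoint equation. Thus *the $\mathcal H$-property at $\mathcal U_0$ implies* (10) *at $\mathcal U_0$*.

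**Remark 3.3.** The right-hand side of (9) comes from differentiating (1). In formulas (30) and (37) of [8] the function $\Phi(s)$ is printed as $|s|^{p-1}$ and $-|s|$, respectively. Theorem 5.2 and its proof are valid for these two functions as well.

## 4. Some auxiliary results

The first lemma will give (H1), both for generic data and in the counterexample.

**Lemma 4.1.** *Let $X$ be an open subset of a Banach space, $K$ a compact metric space, $B$ a ball in $\mathbb R^N$, and $h:X\times K\to L^p(B)$ a continuous map. Suppose that for each $z\in X$ there are $c,C>0$ such that, for every small $\varepsilon>0$, some sequence $z_n\in X$ has the following properties:*

(i) $\|z_n-z\|_X+\sup_{k\in K}\|h(z_n,k)-h(z,k)\|_p\le C\varepsilon$ *for large $n$;*

(ii) $\liminf_n\int_S|h(z_n,k_n)|^{p-1}dx\ge c\,\varepsilon^{p-1}|S|$ *for all sequences $k_n\in K$ and all measurable $S\subset B$.*

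*Then, for all $z$ in a residual subset of $X$ and all $k\in K$, we have $h(z,k)\ne0$ almost everywhere in $B$.*

*Proof.* If $g_j\to g$ in $L^p(B)$ and $0\le\delta_j\to0$, then

$$\limsup_j|\{|g_j|\le\delta_j\}|\le|\{g=0\}|. \tag{11}$$

Hence $m(z)=\max_k|\{h(z,k)=0\}|$ is attained and is upper semicontinuous. Its points of continuity form a residual set. Let $z$ be one of them, and suppose that $m:=m(z)>0$.

For small $\varepsilon$ take the sequence $z_n$, and let $k_n$ realize $m(z_n)$. We may assume that $k_n\to k_\varepsilon$. Put

$$g=h(z,k_\varepsilon),\quad g_n=h(z_n,k_n),\quad Z_n=\{g_n=0\},\quad S_\lambda=\{|g|\le\lambda\varepsilon\}.$$

For large $n$ we have $\|g_n-g\|_p\le2C\varepsilon$ and $|Z_n|\ge m-o(1)$, where $o(1)$ refers to $\varepsilon\to0$. Chebyshev's inequality gives $|Z_n\setminus S_\lambda|\le(2C/\lambda)^p$ for every $\lambda>0$.

Fix $\lambda$ with $(2C/\lambda)^p=m/4$. Then $|S_\lambda|\ge m/2$ for small $\varepsilon$. By (ii) and Hölder's inequality, for large $n$,

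$$\frac{cm}4\,\varepsilon^{p-1}\le\int_{S_\lambda}|g_n|^{p-1}dx\le\big(2C+\lambda|B|^{1/p}\big)^{p-1}\varepsilon^{p-1}\,|S_\lambda\setminus Z_n|^{1/p}.$$

So $|S_\lambda\setminus Z_n|\ge c'$, with $c'>0$ independent of $\varepsilon$. For $\Lambda=\varepsilon^{-1/2}\ge\lambda$ it follows that

$$|\{|h(z,k_\varepsilon)|\le\sqrt\varepsilon\}|=|S_\Lambda|\ge|S_\lambda\setminus Z_n|+|Z_n\cap S_\Lambda|\ge c'+m-o(1).$$

Let $\varepsilon\to0$ along a sequence for which $k_\varepsilon$ converges. Then (11) gives $m\ge m+c'$, a contradiction. □

**Remark 4.2.** We shall verify (ii) in two ways. In both, $c_0>0$ is independent of $\varepsilon$.

(a) Let $h(z,k)=\partial_iy(\mathcal U(z,k),f(z))$, with $\mathcal U(z,k)\in M_p^{\alpha,\beta}(\Omega)$ and $\overline B\subset\Omega$. Suppose that $f(z_n)$ is bounded and

$$\langle f(z_n),n^{-1}\varphi\sin nx_i\rangle\to c_0\varepsilon^{p-1}\int_B\varphi\,dx\quad\forall\,\varphi\in C_0^\infty(B).$$

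With these test functions, the state equation shows that $a_i^n\Phi(h(z_n,k_n))\cos nx_i\rightharpoonup c_0\varepsilon^{p-1}$ in $L^q(B)$. Integration over $S$ gives (ii).

(b) Suppose that $h(z_n,k)=h(z,k)+\varepsilon b\cos nx_1+o(1)$ in $L^p(B)$, uniformly in $k$, where $b\in L^\infty(B)$ and $b\ge c_0$. Since $h(z,K)$ is compact, $h(z_n,k_n)\cos nx_1\rightharpoonup\varepsilon b/2$. Jensen's inequality then gives (ii).

Next we construct a forcing term to which every admissible control responds by oscillating in one prescribed direction. The coefficient $a_j$ may itself oscillate in the variables other than $x_j$, at the frequency of the forcing. We therefore use many separated frequencies, most of which a given coefficient must miss.

**Lemma 4.3.** *Let $D\subset\Omega$ be open and $1\le j\le N$. There are functions $F_n$ with $|F_n|\le\chi_D$ and, for each $\mathcal U\in U_{ad}$, Lipschitz functions $u_n=u_n(\mathcal U)$ with compact support in $D$, such that $|\nabla u_n|\le\alpha^{1-q}+1$ and, uniformly in $\mathcal U$,*

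(a) $\|\partial_iu_n\|_\infty\to0$ *for $i\in\{0,\dots,N\}\setminus\{j\}$;*

(b) $|\{x\in D:|\partial_ju_n|<\beta^{1-q}/2\}|\to0$;

(c) $\|\partial_j(a_j\Phi(\partial_ju_n)-F_n)\|_*\to0$.

*Proof.* Fix $\varphi\in C_0^\infty(D)$ with $0\le\varphi\le1$. The constants below may depend on $\varphi$. Take $\tilde\varphi\in C_0^\infty(\Omega;[0,1])$ equal to $1$ on $\operatorname{supp}\varphi$, and define $a=\alpha+\tilde\varphi(a_j-\alpha)$ on $\mathbb R^N$. Integration by parts and the compactness of $Q_j$ give

$$\sup_{\mathcal U}\Big|\int(a-\alpha)\partial_jv_\nu\,dx\Big|\to0\quad\text{if $v_\nu$ is bounded in $W^{1,p}(\mathbb R^N)$ and }\|v_\nu\|_p\to0. \tag{12}$$

Let $P_s$ be the Gaussian convolution with symbol $e^{-s^2|\xi|^2}$. Applying (12) to the functions $sP_sg$ with $\|g\|_p\le1$, we get

$$\sup_{\mathcal U}\,s\|\partial_jP_sa\|_q\to0\quad\text{as }s\to0. \tag{13}$$

Choose an integer $m$, a large multiple $R$ of $m$, and $l\in(0,1)$. Put $s_k=lR^{-2k}$ and $b_k=P_{s_k}a$ for $0\le k\le m$. Then $\alpha\le b_k\le\beta$ and $|\nabla b_k|\le C/s_k$. On the sets

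$$I_k=\Big\{x:\ \frac{x_j}l\in\mathbb Z+\Big[\frac{k-1}m,\frac km\Big)\Big\},\qquad1\le k\le m,$$

define

$$\Theta=\operatorname{dist}(x_j,Rs_k\mathbb Z),\qquad\theta=\partial_j\Theta=\pm1,\qquad F=\varphi^{p-1}\theta,\qquad u=\varphi\,b_{k-1}^{1-q}\,\Theta .$$

The function $F$ does not depend on $\mathcal U$. Since $\Theta$ vanishes on each $\partial I_k$, the function $u$ is Lipschitz. On $I_k$ we have $\Theta\le s_{k-1}/R$, so

$$|u|+|\nabla u-\varphi\,b_{k-1}^{1-q}\,\theta\,\mathbf e_j|\le C/R. \tag{14}$$

Put $g_k=\chi_{I_k}\theta\varphi^{p-1}/b_{k-1}$ and $d_k=b_k-b_{k-1}$. As $(1-q)(p-1)=-1$, we obtain

$$a_j\Phi(\partial_ju)-F=\sum_{k=1}^md_kg_k+\sum_{k=1}^m(a-b_k)g_k+O(1/R). \tag{15}$$

Below, $o(1)$ refers to $l\to0$ with $m$ and $R$ fixed, and is uniform in $\mathcal U$.

*The first sum.* The symbols of $P_{s_k}-P_{s_{k-1}}$ are nonnegative and their sum is at most $1$. Hence $\sum_k\|d_k\|_2^2\le\|a-\alpha\|_2^2\le C$. The function $\chi_{I_k}-1/m$ has a primitive in $x_j$ bounded by $l$. Using (13), we find

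$$\Big\|\sum_kd_kg_k\Big\|_2^2\le C\sum_k\int\chi_{I_k}\varphi\,d_k^2\,dx\le\frac Cm+Cl\sum_k\|\partial_j(\varphi d_k^2)\|_1\le\frac Cm+o(1).$$

*The second sum.* Define $\tilde g_k$ like $g_k$, but with $\chi_{I_k}\theta$ replaced by its moving average in $x_j$ over intervals of length $\sqrt R\,s_k$. The jumps of $\chi_{I_k}\theta$ are at least $Rs_k/2$ apart. Therefore

$$\|g_k-\tilde g_k\|_q\le CR^{-1/(2q)},\qquad s_k\|\nabla\tilde g_k\|_\infty\le CR^{-1/2}.$$

Let $v\in W_0^{1,p}(\Omega)$ with $\|v\|\le1$, and write $P=P_{s_k}$. Then

$$\int(a-b_k)\tilde g_k\partial_jv\,dx=\int(a-\alpha)(1-P)(\tilde g_k\partial_jv)\,dx,$$

and

$$(1-P)(\tilde g_k\partial_jv)=\partial_j\big[\tilde g_k(v-Pv)\big]-(v-Pv)\partial_j\tilde g_k+\big[\tilde g_kP\partial_jv-P(\tilde g_k\partial_jv)\big].$$

The kernel of $P$ has first absolute moment $Cs_k$. So $\|v-Pv\|_p\le Cs_k$, and the last two terms have $L^p$-norm at most $Cs_k\|\nabla\tilde g_k\|_\infty\le CR^{-1/2}$. The function $\tilde g_k(v-Pv)$ is bounded in $W^{1,p}$ and is $O(l)$ in $L^p$. By (12), it contributes $o(1)$, uniformly in $v$.

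Since $q<2$, these estimates and (15) give

$$\|\partial_j(a_j\Phi(\partial_ju)-F)\|_*\le Cm^{-1/2}+CmR^{-1/(2q)}+o(1).$$

Given $n$, choose $\varphi$ with $|D\setminus\{\varphi=1\}|\le1/n$. Then choose $m$, $R$ and $l$, in this order, so that the last bound and the bound in (14) are less than $\min\{1/n,\beta^{1-q}/2\}$. □

The last lemma is a linearization in the weighted space, in the spirit of [3].

**Lemma 4.4.** *Let $\mathcal U_t=\mathcal U_0+tV\in M_p^{\alpha,\beta}(\Omega)$ for $t$ in an interval containing $0$, and put $y_t=y(\mathcal U_t,f)$, $w_t=y_t-y_0$. Let $\mathcal B$ and $\ell_V$ be taken at $\mathcal U_0$. Then*

$$\mathcal B(w_t,w_t)+\|w_t\|^p\le Ct^2. \tag{16}$$

*As $t\to0$, we have $\|w_t\|=o(|t|^{2/p})$ and $w_t/t\rightharpoonup z$ in $H_{\mathcal U_0}$, where $\mathcal B(z,\cdot)=-\ell_V$.*

*Proof.* Put $m_i^t=a_i^t\mu(\partial_iy_0,\partial_iw_t)$ and $\mathcal B_t(v,\varphi)=\sum_{i=0}^N\int m_i^t\,\partial_iv\,\partial_i\varphi\,dx$, so that $\mathcal B_0=\mathcal B$. Subtracting the state equations gives

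$$\mathcal B_t(w_t,\varphi)=-t\,\ell_V(\varphi)\quad\forall\,\varphi\in W_0^{1,p}(\Omega). \tag{17}$$

By (5),

$$\mathcal B(w_t,w_t)+\|w_t\|^p\le C\mathcal B_t(w_t,w_t)\le C|t|\,\mathcal B(w_t,w_t)^{1/2}.$$

This proves (16). It also shows that $\mathcal B_t(z_t,z_t)$ and $\mathcal B(z_t,z_t)$ are bounded, where $z_t=w_t/t$.

Since $m_i^t\to m_i^0$ in $L^{p/(p-2)}$, for each $\varphi\in W_0^{1,p}(\Omega)$ we have

$$|\mathcal B_t(z_t,\varphi)-\mathcal B(z_t,\varphi)|^2\le C\sum_i\int|m_i^t-m_i^0|\,|\partial_i\varphi|^2dx\to0 .$$

Hence $z_t\rightharpoonup z$. Using (17) again,

$$\mathcal B_t(z_t-\varphi,z_t-\varphi)=-\ell_V(z_t)+2\ell_V(\varphi)+\mathcal B_t(\varphi,\varphi)\to\mathcal B(z-\varphi,z-\varphi).$$

Finally,

$$t^{-2}\|w_t\|^p=\sum_i\int|\partial_iw_t|^{p-2}|\partial_iz_t|^2dx\le C\mathcal B_t(z_t-\varphi,z_t-\varphi)+C\|w_t\|^{p-2}\|\varphi\|^2 .$$

Let first $t\to0$, and then $\varphi\to z$ in $H_{\mathcal U_0}$. □

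## 5. Generic non-existence of adjoint states

We surround a boundary point by a shell in which the states oscillate in the tangential directions only. In the limit, the equation is non-degenerate along the shell and degenerate across it. Anisotropic degeneracy is known to force solutions to vanish on open sets; this idea, and the energy method for it, are taken from Antontsev and Shmarev [1]. Here the anisotropy is created by a small change of $f$.

**Proposition 5.1.** *For every $f\in W^{-1,q}(\Omega)$ and $\varepsilon>0$ there are a nonempty open set $D\subset\Omega$ and a sequence $f_n$ such that $\|f_n-f\|_*\le\varepsilon$ and*

$$\sup_{\mathcal U\in U_{ad}}\|y(\mathcal U,f_n)\|_{W^{1,p}(D)}\to0 .$$

*Proof.* By density we may assume that $f\in C_0^\infty(\Omega)$. After a translation, $0\in\partial\Omega$ and $\Omega\subset\{x_1>0\}$. Write $K_s=(-s,s)^N$, and fix $r_0$ with $f=0$ on $K_{r_0}$. In this proof, $c$ and $C$ depend only on $N,p,\alpha,\beta$.

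*Step 1: the perturbation.* Let $\eta>0$ and $0<r<r_0$, and define $G$ by $G^pr^N=\eta$. For each $j$, apply Lemma 4.3 to

$$D_j=\{x\in\Omega:\ r/2<|x|_\infty<r,\ |x_j|<|x|_\infty\},$$

obtaining $F_n^j$ and $u_n^j$. Put $f_n=f-G^{p-1}\sum_j\partial_jF_n^j$. Then $\|f_n-f\|_*\le C\eta^{1/q}$. We fix $\eta$ so that this is at most $\varepsilon$. The radius $r$ will be chosen in Step 3, independently of the controls.

Take any subsequence of indices and any controls $\mathcal U_n\in U_{ad}$ along it. Set

$$y_n=y(\mathcal U_n,f_n),\qquad u_n=G\sum_ju_n^j(\mathcal U_n),\qquad w_n=y_n-u_n,$$

and $\tau_i^n=a_i^n\big(\Phi(\partial_iy_n)-\Phi(\partial_iu_n)\big)$. By Lemma 4.3, $A(\mathcal U_n,u_n)-(f_n-f)\to0$ in $W^{-1,q}(\Omega)$. Thus

$$\sum_{i=0}^N\int\tau_i^n\,\partial_iv\,dx=\langle f,v\rangle+o(1)\|v\|\quad\forall\,v\in W_0^{1,p}(\Omega). \tag{18}$$

By (5),

$$\mathcal E_n:=\sum_{i=0}^N\tau_i^n\partial_iw_n\ge c\sum_{i=0}^N\big(|\partial_iu_n|+|\partial_iw_n|\big)^{p-2}|\partial_iw_n|^2. \tag{19}$$

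The choice $v=w_n$ gives $\limsup_n\int\mathcal E_n\,dx\le C\|f\|_*^q$. Passing to a further subsequence, we may assume that $w_n\rightharpoonup w$ in $W_0^{1,p}(\Omega)$. By Helly's theorem we may also assume that $E(s)=\lim_n\int_{K_s}\mathcal E_n\,dx$ exists for all $s$.

*Step 2: two inequalities.* Let $s<s'\le r_0$ and $\Sigma=K_{s'}\setminus K_s$. Let $\zeta$ be the piecewise affine function of $|x|_\infty$ that equals $1$ on $K_s$ and $0$ outside $K_{s'}$. For $i\ge1$, the derivative $\partial_i\zeta$ vanishes unless $|x_i|=|x|_\infty$. Such points lie outside $D_i$. There $\partial_iu_n\to0$ uniformly, and so $|\tau_i^n|\le C|\partial_iw_n|^{p-1}+o(1)$. Taking $v=\zeta w_n$ in (18), and using $w_n\to w$ in $L^p$, we get

$$E(s)\le\frac C{s'-s}\,\big(E(s')-E(s)\big)^{1/q}\,\|w\|_{L^p(\Sigma)}. \tag{20}$$

Each surface $\partial K_\rho$ is connected, because $N\ge2$, and $w$ vanishes on half of it. The Poincaré inequality on these surfaces, integrated in $\rho$, gives

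$$\int_\Sigma|w|^b\,dx\le C(s')^b\sum_{j=1}^N\int_{\Sigma\cap\{|x_j|<|x|_\infty\}}|\partial_jw|^b\,dx,\qquad b\in\{2,p\}. \tag{21}$$

*Step 3: the energy vanishes in $K_{r/2}$.* With $b=p$ and $s'=2s$, inequalities (19)–(21) yield $E(s)\le C(E(2s)-E(s))$. The usual hole-filling iteration gives

$$E(r)\le C(r/r_0)^\nu\|f\|_*^q, \tag{22}$$

where $\nu>0$ depends only on $N,p,\alpha,\beta$.

Now let $r/2\le s<s'\le r$, and write $E=E(s')$. On $D_j$ we have $|\partial_ju_n|\ge cG$ outside a set whose measure tends to zero. Hence (19), weak lower semicontinuity and (21) with $b=2$ give $\|w\|^2_{L^2(\Sigma)}\le Cr^2G^{2-p}E$. Equivalently,

$$\|w\|_{L^2(\Sigma)}\le Cr^{1+N/2-N/p}E^{1/p}(E/\eta)^{1/2-1/p}.$$

Since $w$ vanishes on half of $K_{s'}$, the Sobolev inequality with $\bar p=pN/(N-1)$ gives

$$\|w\|_{L^{\bar p}(\Sigma)}\le Cr^{1+N/\bar p-N/p}E^{1/p}.$$

Interpolating, we obtain $\|w\|_{L^p(\Sigma)}\le CrE^{1/p}(E/\eta)^\sigma$ with $\sigma=\sigma(N,p)>0$. By (20), the numbers $Y_k=\eta^{-1}E\big((1+2^{-k})r/2\big)$ satisfy

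$$Y_{k+1}\le C2^kY_k^{1+\sigma}.$$

This recursion implies $Y_k\to0$ if $Y_0\le C^{-1/\sigma}2^{-1/\sigma^2}$ [6, Lemma 7.1]. By (22), that condition holds once $r$ is small in terms of $\eta$, $r_0$ and $\|f\|_*$. Then $E(r/2)=0$.

On $D=\Omega\cap K_{r/2}$ we have $u_n=0$, so $y_n\to0$ in $W^{1,p}(D)$. As the initial subsequence and the controls were arbitrary, the convergence is uniform over $U_{ad}$. □

**Theorem 5.2.** *Let $p>2$ and $N\ge2$, and let $U_{ad}$ be any nonempty set of the form* (8). *For all $(f,y_d)$ in a residual subset of $W^{-1,q}(\Omega)\times W_0^{1,p}(\Omega)$ the following hold.*

(a) *Hypothesis* (H1) *is satisfied.*

(b) *No control in $U_{ad}$ has an adjoint state of finite energy. In particular, at every optimal control the $\mathcal H$-property fails and* (3) *has no solution in $W_0^{1,p}(\Omega)$.*

*Proof.* (a) Let $B$ be a ball with $\overline B\subset\Omega$. We apply Lemma 4.1 with $z=(f,y_d)$ and $K=U_{ad}$. The required continuity is Lemma 3.1.

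For $h=\partial_iy(\mathcal U,f)$, $1\le i\le N$, replace $f$ by $f-\varepsilon^{p-1}\partial_i(\cos nx_i)$. Then (i) follows from (7), and (ii) from Remark 4.2(a).

For $h=\partial_1(y(\mathcal U,f)-y_d)$, replace $y_d$ by $y_d-\varepsilon n^{-1}\varphi\sin nx_1$, where $\varphi\in C_0^\infty(\Omega)$ equals $1$ on $B$. Then (i) is clear and Remark 4.2(b) applies.

Cover $\Omega$ by countably many such balls. For a residual set of data and all controls, the functions $\partial_1y,\dots,\partial_Ny$ and $\partial_1(y-y_d)$ are then nonzero almost everywhere. The gradient of a Sobolev function vanishes almost everywhere on its zero set, so (H1) follows.

(b) Let $\mathcal F_M$ be the set of data for which (10) holds, with constant $M$, at some $\mathcal U\in U_{ad}$. This set is closed, by Lemma 3.1 and the compactness of $U_{ad}$. We show that it has no interior point.

Given $(f,y_d)$ and $\varepsilon>0$, take $D$ and $f_n$ from Proposition 5.1. After an arbitrarily small change of $y_d$, we may assume that $y_d$ does not vanish identically on $D$. Choose $\varphi\in C_0^\infty(D)$ with $\int\Phi(y_d)\varphi\,dx\ne0$.

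For the data $(f_n,y_d)$ and this $\varphi$, the right-hand side of (10) tends to zero, while the left-hand side has a positive limit. Both limits are uniform in $\mathcal U$. So $(f_n,y_d)\notin\mathcal F_M$ for large $n$. Therefore $\bigcup_{M\in\mathbb N}\mathcal F_M$ is meagre. □

**Remark 5.3.** Assertion (b) concerns all admissible controls. It is therefore unaffected by a Tikhonov term depending only on $\mathcal U$, or by a restriction to smoother controls. Nor is there an abnormal multiplier in $W_0^{1,p}(\Omega)$: since $y\ne0$ almost everywhere, $\mathcal B(\psi,\cdot)=0$ implies $\psi=0$.

## 6. Optimality conditions

We now suppose that an adjoint state exists. For $\psi\in H_{\mathcal U_0}$, inequality (4) is understood as $\ell_{\mathcal U-\mathcal U_0}(\psi)\ge0$.

**Theorem 6.1.** *Let $\mathcal U_0\in U_{ad}$ have an adjoint state $\psi\in H_{\mathcal U_0}$, and let $V=\mathcal U-\mathcal U_0$ with $\mathcal U\in U_{ad}$. Then, for every $p>2$,*

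$$J(\mathcal U_0+tV)-J(\mathcal U_0)=t\,\ell_V(\psi)+o(t)+o(t^{4/p})\quad\text{as }t\to+0. \tag{23}$$

*In particular, if $p\le4$ and $\mathcal U_0$ is optimal, then* (4) *holds.*

*Proof.* By density, (9) holds for all $\varphi\in W_0^{1,p}(\Omega)$. By (6) and Hölder's inequality, the left-hand side of (23) therefore equals $-\mathcal B(\psi,w_t)+O(\|w_t\|^2)$. Lemma 4.4 completes the proof. □

For $p>4$ the last term in (23) can dominate the others. To show this, we take a state whose gradient is of size one in a long winding channel and small around it. A change of the control of size $t$ changes the slope along the channel by about $t$. These changes add up to a large difference between its two ends.

**Theorem 6.2.** *Let $p>4$ and $N\ge2$, let $\Omega$ be any nonempty bounded open set, and let $\alpha=1$, $\beta=3$. There are $f\in W^{-1,q}(\Omega)$, a Lipschitz function $y_d\in W_0^{1,p}(\Omega)$, and constraints $\xi_1,\xi_2,Q_1,\dots,Q_N$ such that $U_{ad}=\{\mathcal U_t=\mathcal U_0+tV:|t|\le t_0\}$ for some $t_0>0$, and the following hold.*

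(a) *Hypothesis* (H1) *is satisfied.*

(b) *The control $\mathcal U_0$ is the only optimal one, its state $y_0$ is Lipschitz, and*

$$\lim_{t\to0}\frac{J(\mathcal U_t)-J(\mathcal U_0)}{|t|^\gamma}=+\infty\quad\text{for every }\gamma>4/p.$$

(c) *Equation* (3) *has exactly one solution $\psi\in W_0^{1,p}(\Omega)$, and $\psi\in C^3(\mathbb R^N)$.*

(d) *We have $\ell_V(\psi)<0$. Thus* (4) *is violated by every $\mathcal U_t$ with $0<t\le t_0$.*

*Proof. Step 1: the channels.* Let $m\ge2$ be even and $\tau=1/(2m-1)$. Consider the following planar rectangles, each multiplied by $(0,1)^{N-2}$:

$$\begin{aligned}
S_j&=((2j-2)\tau,(2j-1)\tau)\times(0,1),&&1\le j\le m,\\
T_j&=((2j-2)\tau,(2j+1)\tau)\times(1,1+\tau),&&0<j<m,\ j\text{ odd},\\
T_j&=((2j-2)\tau,(2j+1)\tau)\times(-\tau,0),&&0<j<m,\ j\text{ even},\\
T_0&=(\tau-1,\tau)\times(-1,0),\\
T_m&=(1-\tau,2-\tau)\times(-1,0).
\end{aligned}$$

The strip $S_j$ joins $T_{j-1}$ to $T_j$. Let $\Gamma$ be the union of all these pieces. Put $\zeta=j/m$ on $T_j$, and interpolate affinely in $x_2$ on the strips, so that $\partial_2\zeta=(-1)^{j+1}/m$ on $S_j$.

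On $\Gamma$ we have $|\zeta-\min\{1,\max\{0,x_1\}\}|\le C\tau$. Moreover, two points of $\Gamma$ at distance less than $\tau$ lie in the same piece or in adjacent pieces. Hence $\zeta$ is Lipschitz on $\Gamma$, uniformly in $m$. Extend it to a function vanishing outside $(-3,3)^N$, again with a uniform Lipschitz constant.

Fix a ball $D$ with $\overline D\subset\Omega$. Place in $D$ a row of disjoint cubes $C_k=x^k+r_k(-3,3)^N$, $k\ge1$, with $r_k=r_*k^{-2}$ and $r_*<1$ small. Also place in $D$ a small ball $B_*$ disjoint from them. Let $\Gamma_k\subset C_k$ be the rescaled copy of $\Gamma$ with $m=2^k$. Define

$$\rho=2^{-k}\ \text{ on }C_k\setminus\Gamma_k,\qquad\rho=1\ \text{ elsewhere in }\Omega .$$

By Vitali's theorem, almost all of $\Omega$ is covered by disjoint open balls $B_\nu=B(c_\nu,R_\nu)$, with $R_\nu\le1$ and $\overline B_\nu\subset\Omega$, that meet no boundary of a cube $C_k$ or of a piece of $\Gamma_k$. We include among them $B_*$ and the balls inscribed in the two end cubes of each $\Gamma_k$.

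Put $\xi_1=0$ and $\xi_2=\min\{3,1+L\operatorname{dist}(x,\partial\Omega)\}$, with $L$ so large that $\xi_2=3$ on $D$. On $B_\nu$ define the constants

$$\bar a=\tfrac12\big(1+\inf_{B_\nu}\xi_2\big)\in(1,2],\qquad\kappa=\bar a\rho^{p-2}.$$

Thus $\kappa=\bar a=2$ almost everywhere on $B_*$ and on each $\Gamma_k$.

*Step 2: a family of problems with known adjoint state.* Choose a smooth radial function $\Upsilon$ with $|\Upsilon|\le1$ that vanishes outside the unit ball, is nonzero almost everywhere inside it, and satisfies $\int\Phi(\Upsilon)\,dx=0$. A multiple of $(|x|^2-\lambda)\exp(-1/(1-|x|^2))$, with suitable $\lambda\in(0,1)$, will do. By Newton's theorem, the potential $\Psi$ with $\Delta\Psi=\Phi(\Upsilon)$ vanishes outside the unit ball. It is of class $C^3$. Define

$$\bar e=\rho R_\nu\Upsilon\Big(\frac{x-c_\nu}{R_\nu}\Big),\qquad\bar\psi=\frac{q\rho}{\bar a}R_\nu^{p+1}\Psi\Big(\frac{x-c_\nu}{R_\nu}\Big)\qquad\text{on }B_\nu,$$

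and let both functions vanish elsewhere. Then $\bar e$ is Lipschitz, and $\bar\psi\in C^3(\mathbb R^N)$ because $R_\nu\to0$. On each $B_\nu$ we have $\kappa\Delta\bar\psi=q\Phi(\bar e)$. The open set $O=\{\bar e\ne0\}$ has full measure in $\Omega$.

Let $\omega=(-1)^{j+1}$ on the $j$-th strip of each $\Gamma_k$, let $\omega=-\operatorname{sign}\partial_2\bar\psi$ on $B_*$, and let $\omega=0$ elsewhere. Since $\omega$ is constant on each $B_\nu\ne B_*$,

$$\int_\Omega\omega\,\partial_2\bar\psi\,dx=-\int_{B_*}|\partial_2\bar\psi|\,dx<0. \tag{24}$$

Put $\delta=\delta_\nu|\bar e|^{p-1}$ on $B_\nu$ and $\delta=0$ elsewhere. The constants $\delta_\nu>0$ are chosen so small that:

- $\delta_\nu\le\min\{\delta_*,\rho/2\}$, with $\delta_*>0$ to be fixed below;
- $\delta_\nu\le2^{-k}$ if $B_\nu\subset C_k$;
- $|\kappa s^{2-p}-\bar a|\le(\bar a-1)/2$ on $B_\nu$ whenever $|s-\rho|\le\delta_\nu$.

We next use the standard pyramid construction (see [4]). Cover almost all of $O$ by disjoint sets $\{|x-x'|_1<r'\}\subset O$ on which $\delta\ge r'$. Put $\bar y=\rho\,(r'-|x-x'|_1)$ on each of them, and $\bar y=0$ elsewhere. Then $\bar y$ is Lipschitz, $0\le\bar y\le\delta$, and $|\partial_i\bar y|=\rho$ almost everywhere in $\Omega$ for $1\le i\le N$.

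For $s\in\{1,3\}$, consider the functions in $C^s(\mathbb R^N)$ whose partial derivatives of orders $0,\dots,s$ are bounded in modulus by $M\delta$ for some $M$. With the least such $M$ as norm, they form a Banach space containing $C_0^\infty(O)$. Let $X_s$ be its open unit ball. For $u\in X_1$ define

$$\begin{gathered}
y_0=\bar y+u,\qquad f=-\operatorname{div}(\kappa\nabla y_0)+\Phi(y_0),\\
a_i^0=\kappa|\partial_iy_0|^{2-p}\quad(1\le i\le N),\qquad V=\operatorname{diag}\Big\{0,\frac\omega{\Phi(\partial_2y_0)},0,\dots,0\Big\}.
\end{gathered}$$

Then $y_0=y(\mathcal U_0,f)$. By the choice of $\delta_\nu$, the diagonal entries of $\mathcal U_t=\mathcal U_0+tV$ satisfy $1\le a_i^t\le\xi_2$ for $|t|\le2^{-p}$. Moreover,

$$\mathcal B(v,\varphi)=(p-1)\int_\Omega\big(\kappa\nabla v\cdot\nabla\varphi+|y_0|^{p-2}v\varphi\big)dx,\qquad\ell_V(\varphi)=\int_\Omega\omega\,\partial_2\varphi\,dx. \tag{25}$$

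For $\phi\in X_3$ define

$$\psi=\bar\psi+\phi,\qquad g=q^{-1}\big(\kappa\Delta\psi-|y_0|^{p-2}\psi\big),\qquad e=\chi_O\,\Phi^{-1}(g),\qquad y_d=y_0-e .$$

Since $|y_0|\le2\delta\le1$ and $p-3\ge1$, we have on $O$

$$|g-\Phi(\bar e)|+|\nabla(g-\Phi(\bar e))|\le C\delta\le C\delta_*|\bar e|^{p-1},$$

with $C$ independent of $\delta_*$, $u$ and $\phi$. For small $\delta_*$ this gives $|g|\asymp|\bar e|^{p-1}$ and $|\nabla g|\le C|\bar e|^{p-2}$. Hence $|e|\asymp|\bar e|$, and $\nabla e=(q-1)|g|^{q-2}\nabla g$ is bounded on $O$. So $e$ and $y_d$ are Lipschitz on $\mathbb R^N$ and vanish outside $\Omega$.

Since $\nabla\psi=0$ on each $\partial B_\nu$, integration by parts on these balls shows that $\psi$ solves (9). Finally, $|\ell_V(\phi)|\le\delta_*|\Omega|$. By (24), we can fix $\delta_*$ so small that $\ell_V(\psi)<0$ for all $u$ and $\phi$.

*Step 3: choice of $u$ and $\phi$.* Let $K=[-2^{-p},2^{-p}]$ and $y_t=y(\mathcal U_t,f)$. Let $B$ be a ball with $\overline B\subset O$, and let $\varphi\in C_0^\infty(O)$ equal $1$ on $B$. The function $\kappa$ is constant on $B$.

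First apply Lemma 4.1 to $h(u,t)=\partial_iy_t$ on $X_1\times K$, with

$$u_n=u+\varepsilon^{p-1}n^{-1}\varphi\sin nx_i .$$

Because $\delta\le\rho/2$, the maps $u\mapsto\mathcal U_t\in L^\infty$ and $u\mapsto f\in W^{-1,q}$ are Lipschitz, uniformly in $t$. Thus (7) gives the continuity of $h$ and condition (i). Remark 4.2(a), with $c_0=\kappa/2$, gives (ii). Using countably many balls, we find and fix $u\in X_1$ such that $\prod_{i=1}^N\partial_iy_t\ne0$ almost everywhere for all $t\in K$.

The states do not depend on $\phi$. Apply Lemma 4.1 to the continuous map $h(\phi,t)=\partial_1(y_t-y_0+e)$ on $X_3\times K$, with

$$\phi_n=\phi-\varepsilon n^{-3}\varphi\sin nx_1 .$$

In $W^{1,\infty}(B)$, this changes $g$ by $q^{-1}\kappa\varepsilon n^{-1}\sin nx_1+O(n^{-2})$. As $|g|$ is bounded away from zero on $B$, we get, uniformly on $B\times K$,

$$h(\phi_n,t)=h(\phi,t)+\varepsilon p^{-1}\kappa|g|^{q-2}\cos nx_1+o(1).$$

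So (i) holds and Remark 4.2(b) applies. We fix $\phi$ such that $\partial_1(y_t-y_d)\ne0$ almost everywhere for all $t\in K$.

The condition in (H1) now holds for all $\mathcal U_t$ with $t\in K$. In particular $y_0\ne0$ almost everywhere, so $\mathcal B$ is positive definite on $W_0^{1,p}(\Omega)$. This gives the uniqueness in (c).

*Step 4: the cusp.* Fix $0<\sigma<1-2/p$. For small $t\ne0$ choose $k$ so that $m=2^k$ satisfies $m\le|t|^{-\sigma}<2m$. Write $r=r_k$ and $w=y_t-y_0$. Note that $r\asymp|\log|t||^{-2}$. By (16) and (25),

$$\|\nabla w\|_{L^2(\Gamma_k)}\le C|t|,\qquad\|w\|^{p-1}\le C|t|^{2-2/p}. \tag{26}$$

Let $\Sigma$ be the union of the strips of $\Gamma_k$, so that $|\Sigma|\ge r^N/2$. We test (17) with $\zeta_k(x)=r\zeta((x-x^k)/r)$. Its gradient is bounded, equals $m^{-1}\omega\mathbf e_2$ on $\Sigma$, and vanishes on the rest of $\Gamma_k$. The right-hand side of (17) equals $-t|\Sigma|/m$.

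On the left-hand side, consider first the term $i=0$ on $C_k$ and the terms $i\ge1$ on $C_k\setminus\Gamma_k$. There $|\partial_iy_0|\le2/m$. By (5), (16) and the Cauchy–Schwarz inequality, each of these terms is bounded in modulus by

$$C\int\big(|\partial_iy_0|^{p-2}|\partial_iw|+|\partial_iw|^{p-1}\big)dx\le C\big(m^{1-p/2}|t|+|t|^{2-2/p}\big),$$

the integral being taken over the respective set. The only other term is $i=2$ on $\Sigma$. There $\frac12\le|\partial_2y_0|\le\frac32$, and

$$|a_2^t\mu(\partial_2y_0,\partial_2w)-2(p-1)|\le C\big(|t|+|\partial_2w|+|\partial_2w|^{p-2}\big).$$

By (26), replacing this coefficient by $2(p-1)$ causes an error of at most $C|t|^{2-2/p}$. Multiplying (17) by $m$, we arrive at

$$\Big|2(p-1)\int_\Sigma\omega\,\partial_2w\,dx+t|\Sigma|\Big|\le C|t|\big(m^{2-p/2}+m|t|^{1-2/p}\big).$$

Since $p>4$ and $\sigma<1-2/p$, the last bracket is bounded by a constant times a positive power of $|t|$. It is therefore $o(r^N)$. For small $t$ we conclude that

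$$\Big|\int_\Sigma\omega\,\partial_2w\,dx\Big|\ge c|t|r^N. \tag{27}$$

Return to the reference channel by setting $W(x)=r^{-1}w(x^k+rx)$. Then $\|\nabla W\|_{L^2(\Gamma)}\le C|t|r^{-N/2}$. Let $W_j^-$ and $W_j^+$ be the means of $W$ over the end faces of $S_j$ adjacent to $T_{j-1}$ and $T_j$, respectively. These faces have area $\tau$, so (27) gives

$$\Big|\sum_{j=1}^m(W_j^+-W_j^-)\Big|\ge cm|t|. \tag{28}$$

For $0<j<m$, the trace and Poincaré inequalities give

$$|W_j^+-W_{j+1}^-|\le C\|\nabla W\|_{L^2(T_j)}.$$

The constant is independent of $m$: the estimate is scale invariant in the plane, and it is then integrated over the remaining variables.

Let $\overline W_0$ and $\overline W_m$ be the means of $W$ over the balls inscribed in $T_0$ and $T_m$, taken with the weight $|\Upsilon|^{p-2}$ transported to these balls. The trace and Poincaré inequalities on a unit cube give

$$|W_1^--\overline W_0|+|W_m^+-\overline W_m|\le C\tau^{-1/2}\|\nabla W\|_{L^2(T_0\cup T_m)}.$$

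The sum in (28) thus telescopes up to these errors. For small $t$,

$$|\overline W_m-\overline W_0|\ge cm|t|-C\sqrt m\,|t|\,r^{-N/2}\ge\tfrac c2\,m|t|.$$

On the two end balls of $\Gamma_k$, the function $|e|$ is comparable to $r$ times the rescaled $|\Upsilon|$. Jensen's inequality therefore yields

$$\int_\Omega|e|^{p-2}w^2\,dx\ge cr^{N+p}m^2t^2\ge cr^{N+p}|t|^{2-2\sigma}.$$

By (6), (9) and (16),

$$J(\mathcal U_t)-J(\mathcal U_0)\ge-\mathcal B(\psi,w)+c\int_\Omega|e|^{p-2}w^2\,dx\ge-C|t|+\frac{c\,|t|^{2-2\sigma}}{|\log|t||^{2(N+p)}} .$$

Given $\gamma>4/p$, choose $\sigma$ with $4/p<2-2\sigma<\min\{\gamma,1\}$. This proves the limit in (b). In particular, there is $t_0\in(0,2^{-p}]$ such that $J(\mathcal U_t)>J(\mathcal U_0)$ for $0<|t|\le t_0$.

*Step 5: the admissible set.* Put $Q_i=\{\partial_ia_i^t:|t|\le t_0\}$. These sets are compact and convex, and they are singletons for $i\ne2$. Each $\mathcal U_t$ with $|t|\le t_0$ is admissible.

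Conversely, let $\mathcal U\in U_{ad}$. By Lemma 2.1 it is diagonal, and there is $|t|\le t_0$ with $\partial_i(a_i-a_i^t)=0$ for all $i$. Hence, on almost every line parallel to $\mathbf e_i$, the function $a_i-a_i^t$ is constant on each interval in which the line meets $\Omega$. Also

$$|a_i-a_i^t|\le\xi_2-1\le L\operatorname{dist}(x,\partial\Omega),$$

so these constants vanish. Thus $\mathcal U=\mathcal U_t$, and $U_{ad}$ is the asserted segment. Assertions (a)–(d) now follow from Steps 2–4. □

**Remark 6.3.** The range $\gamma>4/p$ in Theorem 6.2(b) cannot be enlarged. By (23), for $p>4$ the quotient with $\gamma=4/p$ tends to zero whenever an adjoint state of finite energy exists.

**Remark 6.4.** Theorems 5.2 and 6.2 use right-hand sides in $W^{-1,q}(\Omega)$, the class admitted in [8]. They make no assertion about more regular $f$ or about $N=1$. Theorem 5.2 does not exclude multipliers of infinite weighted energy.
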